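# Optimal First-Order Methods for Monotone DR-Submodular Maximization with Curvature Bounded on the Feasible Set

Claude

*Autonomous unpublished manuscript*

**Abstract.** A monotone DR-submodular function with curvature $c$ can be maximized within a factor $1-\frac ce$ over a convex set $\mathcal K$ containing the origin. Sadeghi and Fazel (2021) define curvature by comparing gradients at points of $\mathcal K$, but proofs of this ratio apply the curvature bound at infeasible points. We determine the optimal ratio when the bound holds only on $\mathcal K$. If the function is monotone and DR-submodular only on $\mathcal K$, the answer is $1-\frac c2$. A Frank-Wolfe method attains it in $\lceil L/\mu\rceil$ iterations for $L$-smooth, $\mu$-strongly DR-submodular functions. If the function is monotone and DR-submodular on the whole cube, the answer is still $1-\frac c2$ for $c\le\frac23$. For larger $c$ it becomes $1-\frac{c\,e^{t-1}}{1+t}$, where $t+\frac1{1+t}-\sqrt{1-t^2}=\frac{3(1-c)}{c}$. A gradient method with one feasible query per step attains this ratio, offline and online. Exceeding either ratio by a constant takes exponentially many queries. As a consequence, we obtain the optimal ratio for cardinality-constrained monotone submodular maximization in terms of partial curvature.

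## 1 Introduction

A set function $F$ is submodular if the marginal value $F(I\cup\{i\})-F(I)$ of an item $i\notin I$ does not increase with $I$. A monotone submodular function has total curvature at most $c$ if no marginal value falls below $1-c$ times its initial value (Conforti and Cornuéjols, 1984). In the continuous analogue, partial derivatives replace marginal values. A function $f$ is DR-submodular if $\nabla f$ reverses the coordinatewise order, and its curvature is at most $c$ on a given region if
$$\nabla f(z)\succeq(1-c)\nabla f(0)$$
for all $z$ in that region.

For maximizing a monotone DR-submodular function over a convex set $\mathcal K\ni0$, the optimal ratio is $1-\frac1e$ (Bian et al., 2017). It improves to $1-\frac ce$ if the curvature is at most $c$ on the whole cube (Sviridenko et al., 2017; Pedramfar and Aggarwal, 2026). Definition 2 of Sadeghi and Fazel (2021) takes the region to be $\mathcal K$ itself. Their proof of the ratio $1-\frac ce$, however, uses the hypotheses on $\mathcal K+\mathcal K$, and Section 6 shows that the conclusion can fail otherwise. This raises the question of what a curvature bound on $\mathcal K$ alone guarantees.

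The region matters in applications. Consider the coverage objective $f(x)=\sum_j(1-e^{-\langle a_j,x\rangle})$ with budget $\mathbf 1^Tx\le k$, where all entries of the $a_j$ lie in $[0,\frac1{2k}]$. Its curvature on the feasible set is at most $1-e^{-1/2}<0.4$. Its curvature on the cube approaches $1$ as the sums $\langle a_j,\mathbf 1\rangle$ grow, so the usual guarantee approaches $0.632$. Our results give $0.8$.

Even monotonicity may fail outside $\mathcal K$. Sadeghi and Fazel express the stability number of a graph through the Motzkin-Straus objective $2\mathbf 1^Tx-\|x\|^2-2\sum_{\{i,j\}\in E}x_ix_j$. This function is monotone on $\{x\succeq0:\mathbf 1^Tx\le1\}$, but not on the cube once the graph has an edge.

### 1.1 Contributions

In the *local model*, $f$ is monotone and DR-submodular on $\mathcal K$. In the *global model*, it has these properties on $[0,1]^n\supseteq\mathcal K$. In both, the curvature is bounded by $c$ only on $\mathcal K$.

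Set $t=1$ for $c\le\frac23$. For $c>\frac23$, let $t\in[0,1)$ solve
$$t+\frac1{1+t}-\sqrt{1-t^2}=\frac{3(1-c)}{c}.\tag{1}$$
The left side increases strictly from $0$ to $\frac32$ on $[0,1]$, so $t$ is unique and continuous in $c$. Define
$$\rho(c)=1-\frac{c\,e^{t-1}}{1+t}.$$
Thus $\rho(c)=1-\frac c2$ for $c\le\frac23$, $\rho(c)>1-\frac c2$ for $c>\frac23$, and $\rho(1)=1-\frac1e$.

- In Section 3, we give a Frank-Wolfe algorithm for the local model that reaches the ratio $1-\frac c2$ after $\lceil L/\mu\rceil$ iterations.
- In Section 4, we give a gradient algorithm with ratio $\rho(c)$ in the global model. We extend it to the online setting and to set functions.
- In Section 5, we prove that both ratios are optimal for every $c$, even for strongly DR-submodular functions.

To our knowledge, the best earlier guarantees under these hypotheses were $1-c$ in the local model and $\max\{1-c,1-\frac1e\}$ in the global model. We improve both for every $c\in(0,1)$. Proofs omitted from the text appear in the Appendix.

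## 2 Preliminaries

**Notation.** We write $\preceq$ for the coordinatewise order, $\wedge$ for the coordinatewise minimum, and $\mathrm{Proj}_{\mathcal K}$ for Euclidean projection. The set $\mathcal K\subset\mathbb R^n_+$ is compact and convex, contains $0$, and has diameter $R$. The function $f$ is continuously differentiable with $f(0)=0$, and $x^*$ maximizes it over $\mathcal K$. Monotone means $\nabla f\succeq0$. A query returns $f$ and $\nabla f$ at a point of $\mathcal K$ in the local model, and at a point of $[0,1]^n$ in the global model.

**Strongly DR-submodular functions.** For $\mu\ge0$, the function $f$ is $\mu$-strongly DR-submodular if $\nabla f(x)\succeq\nabla f(y)+\mu(y-x)$ whenever $x\preceq y$. The case $\mu=0$ is DR-submodularity. It implies $f(y)\le f(x)+\langle\nabla f(x),y-x\rangle$ for $x\preceq y$.

**Smooth functions.** For $L>0$, we call $f$ $L$-smooth if $f(y)\ge f(x)+\langle\nabla f(x),y-x\rangle-\frac L2\|y-x\|^2$ for all $x,y\in\mathcal K$.

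**Curvature.** Throughout, $c\in[0,1]$ is given and $\ell=(1-c)\nabla f(0)$.

**Definition 1.** The function $f$ has *curvature at most $c$ on $\mathcal K$* if $\nabla f(z)\succeq\ell$ for all $z\in\mathcal K$.

By DR-submodularity,
$$\langle\ell,y\rangle\ge(1-c)f(y)\qquad\text{for all }y\in\mathcal K.\tag{2}$$
Definition 1 gives $f(x)\ge\langle\ell,x\rangle$ on $\mathcal K$, so maximizing $\langle\ell,\cdot\rangle$ is a $(1-c)$-approximation.

The discrete counterpart of Definition 1 is the *partial curvature* of Liu et al. (2019). Their greedy bounds in terms of it require an extension of the function whose total curvature equals the partial curvature. The greedy curvature of Conforti and Cornuéjols (1984) also involves only feasible sets, and gives a ratio that tends to $1-c$ for large budgets. The restricted curvatures of Vondrák (2010) and of Chen and Kuhnle (2026) involve unions with an optimal solution, which are generally infeasible.

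To avoid such unions, we remove a comparison point $y$ at the rate at which our own solution is built. This is a continuous form of the exchange argument familiar from greedy algorithms on matroids (see, e.g., Fisher et al., 1978; Sakaue, 2017).

**Lemma 1.** *Let $f$ be $\mu$-strongly DR-submodular with curvature at most $c$ on $\mathcal K$. Let $y\in\mathcal K$, let $v:[0,1]\to\mathcal K$ be piecewise constant, and put $x(b)=\int_0^bv$. For all $b\in[0,1]$,*
$$f\big(x(b)+(1-b)y\big)\ge f(y)+\langle\ell,x(b)\rangle-\int_0^b\langle\nabla f(x(\theta)),y\rangle\,d\theta+\mu\Big(b-\frac{b^2}2\Big)\|y\|^2.$$

## 3 Exchange Frank-Wolfe (EFW) algorithm

Algorithm 1 uses the regularized step of the SDRFW algorithm of Sadeghi and Fazel (2021). As in Sviridenko et al. (2017) and Feldman (2021), it gives extra weight to the linear part of the objective. Here that weight is constant over time. The output is an average of points of $\mathcal K$, so it is feasible.

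> **Algorithm 1: Exchange Frank-Wolfe (EFW)**
>
> **Input:** $\mathcal K$, $f$, $c$, $L$, and a number of iterations $N$.
>
> Set $x_0=0$. For $j=0,\dots,N-1$:
> 1. Set $v_j=\arg\max_{v\in\mathcal K}\ \langle\nabla f(x_j)+\ell,v\rangle-\frac L{2N}\|v\|^2$.
> 2. Set $x_{j+1}=x_j+\frac1Nv_j$.
>
> **Output:** $x_N$.

Each iteration is one projection, since $v_j=\mathrm{Proj}_{\mathcal K}\big(\frac NL(\nabla f(x_j)+\ell)\big)$.

**Theorem 1.** *Suppose that, on $\mathcal K$, the function $f$ is monotone, $L$-smooth and $\mu$-strongly DR-submodular ($\mu\ge0$) with curvature at most $c$. Then*
$$f(x_N)\ge\Big(1-\frac c2\Big)f(x^*)+\frac14\Big(\mu-\frac LN\Big)\|x^*\|^2.$$
*In particular, if $\mu>0$ and $N=\lceil L/\mu\rceil$, then $f(x_N)\ge(1-\frac c2)f(x^*)$.*

EFW therefore matches the iteration count of SDRFW while assuming nothing outside $\mathcal K$. For $\mu=0$, its additive error is at most $\frac{LR^2}{4N}$.

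## 4 Radial Gradient Ascent (RGA) algorithm

We now turn to the global model. Algorithm 2 evaluates the gradient at a random point between the origin and the current iterate. This non-oblivious approach goes back to Filmus and Ward (2014) and Zhang et al. (2022). Pedramfar and Aggarwal (2026) add an atom at the origin to exploit curvature on the cube. What is new here is the sampling law $\pi_c$ and the inequality it satisfies.

> **Algorithm 2: Radial Gradient Ascent (RGA)**
>
> **Input:** $\mathcal K$, $f$, $c$, $x_1\in\mathcal K$, a step size $\eta$, and a horizon $T$.
>
> For $j=1,\dots,T$: draw $b_j\sim\pi_c$ and set $x_{j+1}=\mathrm{Proj}_{\mathcal K}\big(x_j+\eta\nabla f(b_jx_j)\big)$.
>
> **Output:** a uniformly random one of $x_1,\dots,x_T$.

The law $\pi_c$ is the probability measure on $[0,1]$ proportional to $(1-c)w_0\,\delta_0+w(b)\,db$, where $\delta_0$ is the unit mass at $0$. For $c\le\frac23$ we take $w_0=1$ and $w\equiv1$. For $c=1$ we take $w_0=0$ and $w(b)=e^b$.

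For $c\in(\frac23,1)$, put $r=\sqrt{1-t^2}$ and $s=1-r$, so that $0<s<t<1$. For $b\in[s,t]$, write $\tau=\frac{1-b}r\in(0,1]$ and define
$$A(b)=\frac{r(1+\tau^2)}{2\tau},\qquad h(b)=A(b)+b-1=\frac{r(1-\tau^2)}{2\tau}.$$
The function $A$ increases strictly from $A(s)=r$ to $A(t)=1$. Let $B:[r,1]\to[s,t]$ be its inverse. With $D=1+\tau+\tau^2+\tau^3$, define
$$X(b)=1-\frac{\tau^3}D,\qquad Y(b)=r\Big(\frac1D-\frac14\Big),\qquad\lambda(b)=\frac{\tau^2(3+2\tau+\tau^2)}{rD^2}.$$
For $b\in[0,s]$, define
$$\Lambda(b)=X(B(1-b))-\frac34,\qquad M(b)=\frac1{(1-b)^2}\int_b^s(1-z)\Big(\frac34-\Lambda(z)\Big)dz.$$
The weights, which are shown below to be non-negative, are
$$w_0=\int_0^s(\Lambda+M),\qquad w(b)=\begin{cases}\frac34-M(b),&0\le b\le s,\\ X(b)+\lambda(b)h(b),&s\le b\le t,\\ w(t)\,e^{b-t},&t<b\le1.\end{cases}$$

The next lemma describes the worst-case function along the segment from $0$ to the algorithm's point. Both the guarantee and the hardness proof use it.

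**Lemma 2.** *Let $c\in(\frac23,1)$. Define the continuous, non-increasing function*
$$g(b)=c\ \text{ on }[0,s],\qquad g(b)=\frac c2(1+\tau^2)\ \text{ on }[s,t],\qquad g(b)=\frac{c\,e^{t-b}}{1+t}\ \text{ on }[t,\infty).$$
*Put $v(b)=\int_b^\infty g$, $U(b)=\int_0^bv$ and $Q(b)=1-cb+\frac c2b^2$. On $[s,t]$, put $\sigma=v-Ag$.*

1. *On $[0,s]$, we have $v=1-cb$ and $Q=U+(1-b)v=1+(1-c)b-U$.*
2. *On $[s,t]$, we have $g+Ag'=0$, $(A+h)g=cA$, $\sigma'=-A'g$ and $Q(1-A)=U+Av-h\sigma$. Moreover, $\sigma(s)=1-c$ and $\sigma(t)=0$.*
3. *On $[t,\infty)$, we have $U+v=1$. In particular, $U(1)=\rho(c)$.*

The analysis of RGA rests on the following inequality.

**Lemma 3.** *Let $f$ be monotone and DR-submodular on $[0,1]^n$, with curvature at most $c$ on $\mathcal K$. For all $x,y\in\mathcal K$,*
$$\rho(c)f(y)-f(x)\le\rho(c)\,\mathbb E_{b\sim\pi_c}\langle\nabla f(bx),y-x\rangle.$$

*Proof.* Write
$$V=f(y),\quad\xi=\langle\ell,x\rangle,\quad u(b)=f(bx),\quad p(b)=\langle\nabla f(bx),y\rangle,\quad q(b)=f(bx+(1-b)y).$$
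Then $p(b)-u'(b)=\langle\nabla f(bx),y-x\rangle$.

For $c\le\frac23$, apply Lemma 1 to the path $b\mapsto bx$. It gives $V+\xi\le2u(1)+\int_0^1(p-u')$. Adding (2) and dividing by $2$ proves the claim.

Now let $c\in(\frac23,1)$.

*Step 1: four inequalities.* For $a,b\in[0,1]$, put $\varphi(a,b)=f((ay+bx)\wedge\mathbf 1)$. This function is Lipschitz and non-decreasing. It is also concave in each variable. Indeed, each right derivative is a sum of non-negative, non-increasing terms over the shrinking set of coordinates below $1$. Monotonicity and DR-submodularity also give $\varphi(a,b)\le u(b)+ap(b)$.

On $[s,t]$, define the Lipschitz function $S(b)=\big(\varphi(A(b),b)-u(b)\big)/A(b)$. We claim:

- **(a)** $q(b)\ge V+\xi b-\int_0^bp$ on $[0,s]$.
- **(b)** $q(b)\le u(b)+(1-b)p(b)$ on $[0,s]$.
- **(c)** $q(1-A)\le u+AS-h(u'+AS')$ almost everywhere on $[s,t]$. Also, $S\le p$ on $[s,t]$ and $S(t)\ge V-u(t)$.
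- **(d)** $V\le u+p$ on $[t,1]$.

Inequality (a) is Lemma 1. Inequalities (b), (d) and the last two parts of (c) follow from $\varphi(a,b)\le u+ap$, $q(b)=\varphi(1-b,b)$ and $\varphi(1,b)\ge V$.

For the first part of (c), take $s<b<b_1\le t$, and put $a=A(b)$ and $a_1=A(b_1)$. Concavity in the first variable at $0<a<a_1$, and in the second at $1-a_1<b<b_1$, gives
$$\varphi(a_1,b)-\varphi(a,b)\le(a_1-a)S(b),$$
$$\varphi(a_1,b_1)-\varphi(a_1,b)\le(b_1-b)\frac{\varphi(a_1,b)-q(1-a_1)}{a_1+b-1}.$$
Add these, divide by $b_1-b$, and let $b_1\downarrow b$. Since $\varphi(A(b),b)=u+AS$, we obtain almost everywhere
$$(u+AS)'\le A'S+\frac{u+AS-q(1-A)}h.$$
This rearranges to (c).

*Step 2: the interval $[s,t]$.* We have $X(s)=\frac34$, $Y(s)=0$, and
$$X'=\lambda,\qquad Y=\lambda hA,\qquad X=(1-b)\lambda+Y'.$$
The first identity follows by differentiation, using $\tau'=-\frac1r$. The second follows from $hA=\frac{r^2(1-\tau)D}{4\tau^2}$ and $(1-\tau)(3+2\tau+\tau^2)=4-D$. The third, multiplied by $D^2$, reads
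$$(1+\tau+\tau^2)D=\tau^3(3+2\tau+\tau^2)+(1+2\tau+3\tau^2).$$
Hence $Y\ge0$ and $w=X+\lambda h=\lambda A+Y'\ge0$. Multiplying the first part of (c) by $\lambda$ now gives
$$\lambda\,q(1-A)\le(Xu-YS)'+w(S-u').$$
Let $\nu$ be the image of the measure $\lambda(b)\,db$ under the map $b\mapsto1-A(b)$ from $[s,t]$ to $[0,s]$. Integrate, and use the rest of (c) together with $w(t)=X(t)+Y(t)$:
$$Y(t)V+\frac34u(s)+\int q\,d\nu\le w(t)u(t)+\int_s^tw(p-u').\tag{3}$$

*Step 3: the interval $[0,s]$.* We have $\nu([b,s])=\Lambda(b)\in[0,\frac14]$, so $M\ge0$. Put $m=-M'$. Differentiating the definition of $M$ gives $(1-b)m=\frac34-\Lambda-2M$. Integrating by parts in that definition then gives
$$(1-b)^3m(b)=\frac34r^2-\int_b^s(1-z)^2d\nu(z)\ge\frac34r^2-\int_s^t\lambda A^2.$$
The right side is non-negative, because $\lambda A^2=\frac{r(3+2\tau+\tau^2)}{4(1+\tau)^2}\le\frac{3r}4$ and $t-s\le r$. Thus $m\ge0$ and $w=\Lambda+M+(1-b)m\ge0$.

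Integrate (a) against $\nu+m\,db$, whose mass on $[b,s]$ is $\Lambda(b)+M(b)$:
$$(\Lambda(0)+M(0))V+w_0\xi\le\int q\,d\nu+\int_0^smq+\int_0^s(\Lambda+M)p.$$
By (b) and $u(0)=M(s)=0$, we have $\int_0^smq\le\int_0^sMu'+\int_0^s(1-b)mp$. Since $M=\frac34-w$, it follows that
$$(\Lambda(0)+M(0))V+w_0\xi\le\frac34u(s)+\int q\,d\nu+\int_0^sw(p-u').\tag{4}$$

*Step 4: the interval $[t,1]$.* Here $w'=w$, so (d) gives $wV\le(wu)'+w(p-u')$. Hence
$$(w(1)-w(t))V+w(t)u(t)\le w(1)u(1)+\int_t^1w(p-u').\tag{5}$$

*Step 5: the constant.* Adding (3), (4) and (5) gives
$$CV+w_0\xi\le w(1)u(1)+\int_0^1w(p-u'),\tag{6}$$
where $C$ depends only on $c$. The only inequalities on $(V,\xi,u,p,q,S)$ used in Steps 2 to 4 are (a) to (d). So (6) is an equality for any Lipschitz data with $u(0)=0$ that satisfy all of (a) to (d) with equality. We use two such choices:

- The data $V=p=S=1$, $\xi=u=0$, $q=1-b$ give $C=\int_0^1w$.
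- The data $V=1$, $\xi=1-c$, $u=U$, $p=S=v$, $q=Q$ of Lemma 2 give $C+(1-c)w_0=\rho(c)w(1)$.

Thus the measure defining $\pi_c$ has total mass $\rho(c)w(1)$. Adding $w_0$ times (2) to (6) and dividing by $w(1)$ proves the claim.

For $c=1$ we have $t=0$. Inequality (d) holds as before, and (5) alone is the claim. ∎

**Theorem 2.** *Under the hypotheses of Lemma 3, let $\|\nabla f(0)\|\le\beta$ and $\eta=\frac R{\beta\sqrt T}$. The output $x$ of RGA satisfies*
$$\mathbb E f(x)\ge\rho(c)\Big(f(x^*)-\frac{R\beta}{\sqrt T}\Big).$$
*For $c<1$, after rescaling the coordinates, $T=\lceil n^2/((1-c)\epsilon)^2\rceil$ iterations give $\mathbb Ef(x)\ge(\rho(c)-\epsilon)f(x^*)$.*

Every query of RGA lies in $\mathcal K$. The behavior of $f$ elsewhere enters only through the analysis.

### 4.1 Online setting

Suppose that functions $f_1,\dots,f_T$ are fixed in advance. In round $j$, the learner plays $x_j\in\mathcal K$, earns $f_j(x_j)$, and may then query $\nabla f_j$. Online RGA uses $\nabla f_j(b_jx_j)$ in its update.

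**Theorem 3.** *Suppose that each $f_j$ satisfies the hypotheses of Lemma 3 and $\|\nabla f_j(0)\|\le\beta$. With $\eta=\frac R{\beta\sqrt T}$,*
$$\rho(c)\max_{y\in\mathcal K}\sum_{j=1}^Tf_j(y)-\mathbb E\sum_{j=1}^Tf_j(x_j)\le\rho(c)R\beta\sqrt T.$$
*The same bound holds with unbiased gradient estimates of norm at most $\beta$.*

This is the regret rate that Zhang et al. (2022) obtain for the ratio $1-\frac1e$, with the same cost of one gradient and one projection per round.

### 4.2 Set functions

Let $F$ be monotone and submodular with $F(\emptyset)=0$. Under the constraint $|I|\le k$, its partial curvature is at most $c$ if $F(I\cup\{i\})-F(I)\ge(1-c)F(\{i\})$ whenever $|I|<k$ and $i\notin I$.

**Corollary 1.** *For fixed $c$ and $\epsilon>0$, there is a randomized polynomial-time $(\rho(c)-\epsilon)$-approximation for $\max_{|I|\le k}F(I)$ over functions of partial curvature at most $c$.*

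## 5 Optimality of the approximation ratios

We use the hidden-set method of Nemhauser and Wolsey (1978) and Vondrák (2013). We smooth by non-negative shifts, as Pedramfar and Aggarwal (2026) do. The new ingredient is a two-variable function built from Lemma 2.

**Theorem 4.** *Fix $c\in(0,1]$ and $\epsilon>0$. There are an integer $d$ and a constant $\gamma>0$ such that the following holds for all large $k$. Let $n=dk$ and $\mathcal K=\{x\in[0,1]^n:\mathbf 1^Tx\le k\}$. On functions with curvature at most $c$ on $\mathcal K$, no randomized algorithm making at most $e^{\gamma k}$ queries guarantees an expected ratio of*

1. *$\rho(c)+\epsilon$ in the global model, or*
2. *$1-\frac c2+\epsilon$ in the local model.*

*This holds even for $L$-smooth, $\mu$-strongly DR-submodular functions with $L/\mu$ bounded in terms of $c$ and $\epsilon$. The first bound also holds for value queries in the setting of Corollary 1.*

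The local threshold persists when the function is given explicitly.

**Theorem 5.** *For fixed rational $c\in(0,1]$ and $\epsilon>0$, it is NP-hard to achieve the ratio $1-\frac c2+\epsilon$ in the local model, even for quadratic functions over products of simplices.*

## 6 Numerical examples

The table evaluates the formulas above. The fourth and fifth columns of numbers correspond to $t=\frac45$ and $t=\frac35$.

| $c$ | $1/4$ | $1/2$ | $2/3$ | $135/169$ | $120/137$ | $1$ |
|---|---|---|---|---|---|---|
| Local optimum, $1-c/2$ | .8750 | .7500 | .6667 | .6006 | .5620 | .5000 |
| Earlier global guarantee | .7500 | .6321 | .6321 | .6321 | .6321 | .6321 |
| Global optimum, $\rho(c)$ | .8750 | .7500 | .6667 | .6367 | .6330 | .6321 |
| Curvature $c$ on the cube, $1-c/e$ | .9080 | .8161 | .7547 | .7061 | .6778 | .6321 |

A small instance shows that SDRFW needs its curvature bound outside $\mathcal K$. Let $n=10$, $\mathcal K=\{x\succeq0:\mathbf 1^Tx\le1\}$, and
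$$f(x)=\mathbf 1^Tx-\tfrac14(\mathbf 1^Tx)^2+\tfrac9{40}\|x\|^2.$$
This function is $\frac1{20}$-strongly DR-submodular and monotone on $\mathcal K+\mathcal K$. Its curvature on $\mathcal K$ is $\frac12$. SDRFW starts at $0$, and each step solves a symmetric strongly concave problem. Its output is therefore a multiple of $\mathbf 1$, with value at most $0.7725$. A coordinate vector has value $0.975$. The ratio is below $0.793$, whereas $1-\frac1{2e}>0.816$.

## 7 Conclusion and future work

With curvature bounded only on the feasible set, the optimal ratio is $1-\frac c2$ in the local model and $\rho(c)$ in the global model. Monotonicity and diminishing returns outside the feasible set therefore improve the ratio exactly when $c>\frac23$.

Two questions remain. For $c>\frac23$, we do not know whether $\rho(c)$ can be reached without additive error in $O(L/\mu)$ iterations. We also do not know whether Corollary 1 extends to all matroids, since a set sampled independently from a point of a matroid polytope may be dependent with high probability.

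## References

- A. Bian, B. Mirzasoleiman, J. Buhmann and A. Krause. Guaranteed non-convex optimization: Submodular maximization over continuous domains. *AISTATS*, 2017.
- G. Calinescu, C. Chekuri, M. Pál and J. Vondrák. Maximizing a monotone submodular function subject to a matroid constraint. *SIAM J. Comput.*, 2011.
- Y. Chen and A. Kuhnle. Curvature beyond positivity: Greedy guarantees for arbitrary submodular functions. arXiv:2605.07902, 2026.
- M. Conforti and G. Cornuéjols. Submodular set functions, matroids and the greedy algorithm. *Discrete Appl. Math.*, 1984.
- M. Feldman. Guess free maximization of submodular and linear sums. *Algorithmica*, 2021.
- Y. Filmus and J. Ward. Monotone submodular maximization over a matroid via non-oblivious local search. *SIAM J. Comput.*, 2014.
- M. Fisher, G. Nemhauser and L. Wolsey. An analysis of approximations for maximizing submodular set functions II. *Math. Programming Study*, 1978.
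- Y. Liu, E. Chong and A. Pezeshki. Improved bounds for the greedy strategy in optimization problems with curvature. *J. Comb. Optim.*, 2019.
- G. Nemhauser and L. Wolsey. Best algorithms for approximating the maximum of a submodular set function. *Math. Oper. Res.*, 1978.
- M. Pedramfar and V. Aggarwal. The origin matters: Optimal approximation for monotone submodular maximization with feasible queries. arXiv:2612.41940, 2026.
- R. Raz. A parallel repetition theorem. *SIAM J. Comput.*, 1998.
- O. Sadeghi and M. Fazel. Fast first-order methods for monotone strongly DR-submodular maximization. arXiv:2111.07990, 2021.
- S. Sakaue. On maximizing a monotone $k$-submodular function subject to a matroid constraint. *Discrete Optim.*, 2017.
- M. Sviridenko, J. Vondrák and J. Ward. Optimal approximation for submodular and supermodular optimization with bounded curvature. *Math. Oper. Res.*, 2017.
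- J. Vondrák. Submodularity and curvature: The optimal algorithm. *RIMS Kôkyûroku Bessatsu*, 2010.
- J. Vondrák. Symmetry and approximability of submodular maximization problems. *SIAM J. Comput.*, 2013.
- Q. Zhang, Z. Deng, Z. Chen, H. Hu and Y. Yang. Stochastic continuous submodular maximization: Boosting via non-oblivious function. *ICML*, 2022.
- M. Zinkevich. Online convex programming and generalized infinitesimal gradient ascent. *ICML*, 2003.

## Appendix: Missing proofs

### Proof of Lemma 1

Both $x(b)$ and $z(b)=x(b)+(1-b)y$ are averages of points of $\mathcal K$, so both lie in $\mathcal K$. Curvature and strong DR-submodularity give
$$\ell\preceq\nabla f(z(b))\preceq\nabla f(x(b))-\mu(1-b)y.$$
Except at finitely many points, we therefore have
$$\frac d{db}f(z(b))=\langle\nabla f(z(b)),v(b)-y\rangle\ge\langle\ell,v(b)\rangle-\langle\nabla f(x(b)),y\rangle+\mu(1-b)\|y\|^2.$$
Integrating from $z(0)=y$ proves the lemma. ∎

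### Proof of Theorem 1

By smoothness and then the choice of $v_j$,
$$N\big(f(x_{j+1})-f(x_j)\big)+\langle\ell,v_j\rangle\ge\langle\nabla f(x_j)+\ell,v_j\rangle-\frac L{2N}\|v_j\|^2\ge\langle\nabla f(x_j)+\ell,x^*\rangle-\frac L{2N}\|x^*\|^2.$$
Put $P=\frac1N\sum_{j=0}^{N-1}\langle\nabla f(x_j),x^*\rangle$. Averaging over $j$ gives
$$f(x_N)+\langle\ell,x_N\rangle\ge P+\langle\ell,x^*\rangle-\frac L{2N}\|x^*\|^2.$$
Now apply Lemma 1 with $y=x^*$, $b=1$, and $v=v_j$ on $[\frac jN,\frac{j+1}N)$. On that interval $\nabla f(x(\theta))\preceq\nabla f(x_j)$, so
$$f(x_N)-\langle\ell,x_N\rangle\ge f(x^*)-P+\frac\mu2\|x^*\|^2.$$
Add the last two inequalities, use (2), and divide by $2$. ∎

### Proof of Lemma 2

Integrating $g$, and using $r^2=1-t^2$ and (1), gives
$$\frac{v(0)}c=s+\frac{t-s}2+\frac{r^3-(1-t)^3}{6r^2}+\frac1{1+t}=1+\frac13\Big(t+\frac1{1+t}-r\Big)=\frac1c.$$
So $v=1-cb$ and $U=b-\frac c2b^2$ on $[0,s]$, which proves part 1.

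On $[s,t]$, we have $g'=-c\tau/r$ and $A+h=r/\tau$. These give $g+Ag'=0$ and $(A+h)g=cA$. Hence $\sigma'=-g-A'g-Ag'=-A'g$. Since $h'=A'+1$,
$$(U+Av-h\sigma)'=\sigma+A'v-(A'+1)\sigma+hA'g=A'(A+h)g=cAA'.$$
This is also the derivative of $Q(1-A)=1-\frac c2+\frac c2A^2$. The two functions agree at $s$, by part 1 and $h(s)=0$, so they agree on $[s,t]$. Also, $\sigma(s)=1-cs-cr=1-c$.

On $[t,\infty)$ we have $v=g$. Thus $\sigma(t)=0$ and $U+v$ is constant. Part 2 at $b=t$ shows that this constant is $Q(0)=1$. Finally, $U(1)=1-g(1)=\rho(c)$. ∎

### Proofs of Theorems 2 and 3

Let $G_j$ be the vector used in round $j$. In the exact case, $0\preceq G_j\preceq\nabla f_j(0)$, so $\|G_j\|\le\beta$. As in Zinkevich (2003), for any $y\in\mathcal K$,
$$\|x_{j+1}-y\|^2\le\|x_j-y\|^2-2\eta\langle G_j,y-x_j\rangle+\eta^2\beta^2.$$
Summing gives $\sum_j\langle G_j,y-x_j\rangle\le R\beta\sqrt T$. Conditioned on the past, the mean of $G_j$ is $\mathbb E_{b\sim\pi_c}\nabla f_j(bx_j)$. Taking expectations and applying Lemma 3 proves Theorem 3. The case $f_j=f$ gives the first claim of Theorem 2.

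For the second claim, delete the coordinates that vanish on $\mathcal K$, and rescale the others so that $\max_{x\in\mathcal K}x_i=1$. The hypotheses are preserved and $R\le\sqrt n$. Since $f(x)\ge\langle\ell,x\rangle$ on $\mathcal K$, we have $(1-c)\nabla_if(0)\le f(x^*)$ for each $i$. With $\beta=\|\nabla f(0)\|$, this gives $R\beta\le nf(x^*)/(1-c)$. ∎

### Proof of Corollary 1

Fix a small $\delta>0$, and let $\mathrm{OPT}$ be the optimal value. If $k\le\delta^{-3}$, enumerate all feasible sets.

Otherwise, let $f$ be the multilinear extension of $F$, and let $\mathcal K=\{x\in[0,1]^n:\mathbf 1^Tx\le(1-\delta)k\}$. Concavity along rays gives $\max_{\mathcal K}f\ge(1-\delta)\mathrm{OPT}$. By Chebyshev's inequality, a set sampled independently with marginals $x\in\mathcal K$ has at least $k$ elements with probability at most $1/(\delta^2k)\le\delta$. Hence $f$ has curvature at most $c'=1-(1-\delta)(1-c)$ on $\mathcal K$.

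Marginal values at one sampled set give an unbiased gradient estimate of norm at most $\beta=\sqrt n\max_iF(\{i\})\le\sqrt n\,\mathrm{OPT}$. Theorem 3 with $T=\lceil n^2/\delta^2\rceil$ then yields a point of expected value at least $\rho(c')(1-2\delta)\mathrm{OPT}$. Randomized pipage rounding converts a point $x$ of a matroid polytope, in polynomial time, into an independent set of expected value at least $f(x)$ (Calinescu et al., 2011). Since $\rho$ is continuous, a small enough $\delta$ proves the claim. ∎

### Proof of Theorem 4

We first treat the global model with $c\in(\frac23,1)$.

*Step 1: a two-variable function.* Extend $A$ by $A(b)=1-b$ on $[0,s]$ and $A(b)=1$ on $[t,\infty)$. On $\mathbb R^2_+$, define
$$\psi(a,b)=\begin{cases}U(b)+av(b),&a\le A(b)\quad\text{(region I)},\\ Q(1-a)+(a+b-1)\,\sigma(B(a)),&A(b)<a\le1\quad\text{(region II)},\\ 1,&a>1.\end{cases}$$
Region II is the set where $r<a\le1$ and $1-a<b<B(a)$. Lemma 2 shows that $\psi$ is continuous across $b=1-a$, $b=B(a)$ and $a=1$. Also, $\psi(a,0)=\min\{a,1\}$ and $\psi(0,b)=U(b)$.

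We check that both partial derivatives are non-increasing in both variables.

- In region I, $\nabla\psi=(v,\,v-ag)$. Thus $\psi_{aa}=0$, $\psi_{ab}=-g$ and $\psi_{bb}=-g-ag'$. The last is non-positive, because $g'=0$ for $b<s$ and $g'=-g/A$ for $b>s$.
- In region II, write $B=B(a)$. Lemma 2 gives $\frac d{da}\sigma(B)=-g(B)$ and $ca=(2a+B-1)g(B)$. Hence
$$\psi_a=ca+\sigma(B)-(a+b-1)g(B)=v(B)+(B-b)g(B),\qquad\psi_b=\sigma(B).$$
Thus $\psi_{aa}=(B-b)g'(B)B'\le0$, $\psi_{ab}=-g(B)$ and $\psi_{bb}=0$.
- Across $b=B(a)$, the gradient is continuous.
- Across $a+b=1$ with $a>r$, the gradient jumps from $(ca+1-c,\,1-c)$ to $(ca+\sigma(B),\,\sigma(B))$. Both entries decrease, since $\sigma\le\sigma(s)=1-c$.
- Across $a=1$, the derivative $\psi_a$ drops to $0$, and $\psi_b=0$ on both sides.

The gradient is $(1,1)$ at the origin and vanishes for $a>1$. So both partial derivatives lie in $[0,1]$. The triangle $a+b\le1$ lies in region I. There, $g\le c$ implies that both are at least $1-c(a+b)\ge1-c$.

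This construction also verifies the strict improvement $\rho(c)>1-\frac1e$ claimed in Section 1.1. Concavity in $a$ gives $U(b)+v(b)\ge\psi(1,b)=1$, and the inequality is strict for small $b>0$. Integrating $(e^bU)'\ge e^b$ over $[0,1]$ gives the claim.

*Step 2: hiding and smoothing.* Fix a small $\delta>0$, and put
$$\psi_1(a,b)=\min\big\{1-\delta,\ \psi\big((a-\delta)_+,\,b+\min\{a,\delta\}\big)\big\}.$$
The inner function equals $U(a+b)$ for $a\le\delta$ and $\psi(a-\delta,b+\delta)$ for $a\ge\delta$. The two gradients agree at $a=\delta$, so its gradient is non-negative and order-reversing. Truncation multiplies this gradient by the indicator of a down-closed set, which preserves both properties. The truncation is inactive when $a+b<1-\delta$.

Since $U(b)\to1$, we can choose $\Gamma$ with $U(\Gamma)\ge1-\delta$. If $a+b\ge\Gamma+2$, then $a\ge2$ or $b\ge\Gamma$, and so $\psi_1(a,b)=1-\delta$.

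Let $(\zeta_1,\zeta_2)$ have a smooth density supported in $[0,\frac\delta2]^2$. Put $\psi_2(a,b)=\mathbb E\,\psi_1(a+\zeta_1,b+\zeta_2)$ and $\bar U(z)=\psi_2(0,z)$. Then:

- $\psi_2$ is smooth, monotone and DR-submodular, with second derivatives bounded in terms of $\delta$.
- Its partial derivatives lie in $[1-c,1]$ when $a+b\le1-2\delta$.
- It equals $\bar U(a+b)$ whenever $a\le\frac\delta2$ or $a+b\ge\Gamma+2$.

*Step 3: the instances.* Take $d=\lceil4(\Gamma+2)/\delta\rceil$. Split the $n=dk$ coordinates into $k$ blocks of size $d$. Form $H$ by choosing one coordinate from each block, uniformly and independently. Define
$$a(x)=\frac{1-2\delta}k\sum_{i\in H}x_i,\qquad b(x)=\frac{1-2\delta}k\sum_{i\notin H}x_i,$$
$$f_H(x)=\psi_2(a(x),b(x))-\bar U(0)+\frac\delta k\sum_{i=1}^n\Big(x_i-\frac c2x_i^2\Big).$$
This function is monotone and $\frac{c\delta}k$-strongly DR-submodular on the cube. Both non-constant terms have curvature at most $c$ on $\mathcal K$, so $f_H$ does too. The Hessian of the first term has entries of size $O_\delta(k^{-2})$, and hence norm $O_\delta(d/k)$. Thus $L/\mu$ is bounded independently of $k$.

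Define $f_0$ by replacing $\psi_2(a(x),b(x))$ with $\bar U(a(x)+b(x))$. It does not depend on $H$. Since $0\le\bar U(0)\le\delta$,
$$f_H(\mathbf 1_H)\ge\psi(1-3\delta,0)-\delta=1-4\delta,\qquad\max_{\mathcal K}f_0\le U(1)+\delta=\rho(c)+\delta.$$

*Step 4: indistinguishability.* Fix $x\in[0,1]^n$. The sum $a(x)+b(x)$ does not depend on $H$. If it exceeds $\Gamma+2$, then $f_H=f_0$ near $x$. Otherwise, $a(x)$ is an average of $k$ independent variables in $[0,1]$, and its mean is at most $\frac\delta4$. By Hoeffding's inequality, $a(x)<\frac\delta2$ except with probability $e^{-\delta^2k/8}$. In that event, again $f_H=f_0$ near $x$.

Set $\gamma=\delta^2/16$. Fix the algorithm's random choices and run it on $f_0$ for at most $e^{\gamma k}$ queries. With probability at least $1-2e^{-\gamma k}$ over $H$, the functions $f_H$ and $f_0$ agree near all its queries and near its output. The run on $f_H$ is then identical. Averaging over the random choices shows that, for some $H$, the expected ratio is at most
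$$\frac{\rho(c)+\delta}{1-4\delta}+2e^{-\gamma k}.$$
This is below $\rho(c)+\epsilon$ for small $\delta$ and large $k$.

*Step 5: the remaining cases.* For $c=1$, use the construction for a value slightly below $1$, together with the continuity of $\rho$.

For $c\le\frac23$, build $\psi_2$ for a value $c'$ slightly above $\frac23$, and replace it with $\frac c{c'}\psi_2+(1-\frac c{c'})(a+b)$. This function has the three properties listed in Step 2 for $c$. Steps 3 and 4 apply with $\rho(c)$ replaced by $1-\frac c{c'}(1-\rho(c'))$, which tends to $1-\frac c2$ as $c'\downarrow\frac23$.

For the local model, use instead
$$\psi_2(a,b)=a+b-\frac c2(a+b)^2+\frac c2\Big(a-\frac\delta2\Big)_+^2.$$
On $a+b\le1$, its partial derivatives are Lipschitz, non-increasing in both variables, and in $[1-c,1]$. For $a\le\frac\delta2$, it depends only on $a+b$. We obtain $f_H(\mathbf 1_H)\ge1-3\delta$ and $\max_{\mathcal K}f_0\le1-\frac c2+\delta$. All queries now lie in $\mathcal K$, so Step 4 applies with $\Gamma=0$.

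For set functions, restrict the global instances to $F(I)=f_H(\mathbf 1_I)$, which is monotone and submodular. If $|I|<k$ and $i\notin I$, the segment from $\mathbf 1_I$ to $\mathbf 1_{I\cup\{i\}}$ lies in $\mathcal K$. Hence
$$F(I\cup\{i\})-F(I)\ge(1-c)\nabla_if_H(0)\ge(1-c)F(\{i\}).$$
The set $H$ is feasible, and Step 4 applies unchanged. ∎

### Proof of Theorem 5

A Label Cover instance consists of a bipartite graph, an alphabet, and a set of allowed label pairs for each edge. For every $\delta>0$, there is an alphabet size for which it is NP-hard to distinguish satisfiable instances from those in which every labeling satisfies at most a $\delta$ fraction of the edges. This follows from the PCP theorem and Raz (1998).

Introduce a variable $x_{u,i}\ge0$ for each vertex $u$ and label $i$. Define $\mathcal K$ by $\sum_ix_{u,i}\le1$ for every $u$. Let $f$ be the average over edges $(u,u')$ of
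$$\frac12\sum_i(x_{u,i}+x_{u',i})-\frac c2\sum_{(i,j)\text{ not allowed}}x_{u,i}x_{u',j}.$$
Each such term is DR-submodular. On $\mathcal K$, its partial derivatives in the variables of $u$ and $u'$ lie in $[\frac{1-c}2,\frac12]$. So $f$ is monotone with curvature at most $c$ on $\mathcal K$.

Since $f$ is also affine in the variables of each vertex, some labeling maximizes it. The value of a labeling is $1$ minus $\frac c2$ times the fraction of violated edges. The optimum is therefore $1$ in the satisfiable case and at most $1-\frac c2(1-\delta)$ in the other. Taking $\delta=\epsilon$ proves the theorem. ∎
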